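# Ranking with Categories Fixed in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph of similarities among $n$ items and an additive measure of their values, a special subset can be pushed down a ranking by merging the other items into connected groups. We ask how much of this power remains when a hierarchy of connected categories must be published before the measure is known. For connected graphs with no subdivision of $K_t$, where $t\ge3$ is fixed, we construct a random hierarchy that retains an $\Omega(1/\log\log n)$ fraction of the maximum rank in expectation, for every measure chosen independently of it. These graphs include all planar graphs when $t\ge5$, and we prove that the fraction is optimal already on paths. On the same graphs, the worst-case loss factor is $\Theta(\log n)$ both for a deterministic hierarchy and for a single random partition. On arbitrary connected graphs the worst-case loss is polynomial: it is $\Theta(\sqrt n)$ for a deterministic hierarchy, and between $\Omega(n^{1/16})$ and $O(\sqrt n)$ in the two random models.

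## 1 Introduction

The standing of a city or a source of emissions depends on how its competitors are grouped. Boardman [1] models this dependence with a similarity graph whose connected subsets are the admissible groups. In his Rank Maximization problem, one sees the value of every item and then forms as many groups as possible that match or exceed a special subset $S^*$.

Official statistics are usually produced in the opposite order. A hierarchy of categories, such as the emissions reporting tables studied in [1], is adopted first, and the data arrive later. An analyst can then choose only how far to expand each category. This looks like a strong safeguard, since a hierarchy offers fewer than $2n$ groups where the graph may offer exponentially many.

This raises a question about the safeguard itself: can someone who designs the categories without seeing the data preserve most of the power of someone who regroups afterwards?

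We measure the *loss* of a design by the worst-case ratio between the unrestricted maximum rank and the expected maximum rank that the design permits. The table gives the loss of the best design, in the worst case over connected graphs with at most $n$ vertices. All upper bounds come from polynomial-time constructions, and the threshold $\mu(S^*)$ is never relaxed.

| Chosen before the measure is known | Paths, trees, planar graphs, or no $K_t$-subdivision (fixed $t\ge3$) | All graphs |
|---|---|---|
| Random hierarchy | $\Theta(\log\log n)$ | $\Omega(n^{1/16})$ and $O(\sqrt n)$ |
| Deterministic hierarchy | $\Theta(\log n)$ | $\Theta(\sqrt n)$ |
| Random partition | $\Theta(\log n)$ | $\Omega(n^{1/16})$ and $O(\sqrt n)$ |

On a planar map, therefore, fixing the categories in advance guarantees little protection against the person who designs them.

Section 2 defines the loss and treats arbitrary graphs. Section 3 proves the main result: we construct hierarchies for trees, show that they are optimal on paths, and extend them to a much larger class of graphs. Section 4 considers a designer who must commit to the partition itself, and Section 5 lists open problems.

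To our knowledge, the loss of a hierarchy for this objective has not been studied. Boardman [1] optimizes within a given hierarchy but does not bound what the restriction costs. Casel et al. [2] give a 3-approximation for Rank Maximization, under the name $W$-Weight Packing, when the weights are known. Our question is in the spirit of probabilistic tree approximations of distances [3] and cuts [4], and of universal Steiner trees [5].

Several tools are borrowed. Our reduction to trees follows the work of Barnette [6], Win [7], and Fürer and Raghavachari [8] on low-degree spanning trees, although our graphs need not have such trees. It also uses a greedy argument that is standard for sparse graphs [9]. The balanced decomposition in Section 3.1 is a form of the Steiner-closed search trees of Bose et al. [10]. The polynomial lower bound hides one useful neighbor among shared ones, as Dobzinski, Nisan, and Oren [11] do for matching protocols.

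## 2 The General Case of the Problem

The special subset $S^*\neq\emptyset$ is never regrouped, so we delete it and write $G=(V,E)$ for the remaining graph. We assume that $G$ is connected and $n=|V|\ge2$. For a disconnected graph, our upper bounds apply to each component and add up. We write $N(A)$ for the set of vertices outside $A$ with a neighbor in $A$. Logarithms are to base 2.

A measure assigns a value $\mu(v)\ge0$ to each vertex and is extended additively. We scale it so that $S^*$ has value 1. A connected set is *heavy* if its value is at least 1 (medium or large, in the terms of [1]) and *light* otherwise. Allowing zero values is harmless, because adding a sufficiently small amount to every vertex makes no light set heavy.

For a family $\mathcal F$ of connected sets, let $\nu(\mathcal F,\mu)$ be the largest number of pairwise disjoint heavy members of $\mathcal F$. We write $\nu(G,\mu)$ when $\mathcal F$ consists of all connected sets of $G$, and $\nu(T,\mu)$ when it consists of the subtrees of a spanning tree $T$. Leftover vertices may remain singletons, so the maximum rank of $S^*$ is $1+\nu(G,\mu)$.

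**Definition 2.1.** A *hierarchy* for $G$ is a family $\mathcal H$ of nonempty connected sets, called *categories*, that contains $V$ and all singletons and is laminar: any two categories are nested or disjoint.

The maximum rank over partitions into categories is $1+\nu(\mathcal H,\mu)$. This is the hierarchical category variant of [1, Section 4.2] without repeated items. A hierarchy costs nothing for Rank Minimization, because on a connected graph the minimum is attained by $\{V\}$ or by the singletons [1, Theorem 2.4]. We therefore study maximization.

**Definition 2.2.** The *loss* of a possibly random family $\mathcal F$ of connected sets is the least $g$ such that
$$\nu(G,\mu)\le g\cdot\mathbb E\,\nu(\mathcal F,\mu)\qquad\text{for every measure }\mu .$$

Using the ranks $1+\nu$ instead changes the loss of a hierarchy by at most a factor of 2, since $\nu(\mathcal H,\mu)\ge1$ whenever $\nu(G,\mu)\ge1$.

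Our lower bounds for random families use the usual averaging principle. If some random measure satisfies $\mathbb E_\mu[\nu(\mathcal F,\mu)/\nu(G,\mu)]\le1/g$ for every fixed family $\mathcal F$ of a given kind, then every random family of that kind has loss at least $g$.

**Theorem 2.3.** *Every connected graph has a polynomial-time computable hierarchy of loss at most $4\sqrt n$.*

*Proof.* We use the balanced crown decomposition theorem [2, Theorem 7] with unit weights. For an integer $2\le\lambda\le n$, it finds in polynomial time a partition $V=H\sqcup C\sqcup R$ and a partition $\mathcal R$ of $R$ such that:

- no edge joins $C$ to $R$;
- each component of $G[C]$ has fewer than $\lambda$ vertices;
- each member of $\mathcal R$ is connected and has at most $3\lambda-3$ vertices;
- $|H|+|\mathcal R|\le n/\lambda$.

Take $\lambda=\lceil\sqrt n\rceil$. Let $P$ consist of the singletons of $H$, the components of $G[C]$, and the members of $\mathcal R$. Each part has at most $3\sqrt n$ vertices.

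Consider any family of disjoint heavy sets. At most $|H|$ of them meet $H$, and at most $3\sqrt n\,\nu(P,\mu)$ meet a heavy part of $P$. None of the others meets a component of $G[C]$, since it would lie inside that component and make it heavy. They therefore lie in the union of the light members of $\mathcal R$, so there are at most $|\mathcal R|$ of them. Hence
$$\nu(G,\mu)\le\sqrt n\,\bigl(1+3\nu(P,\mu)\bigr).\tag{1}$$
Let $\mathcal H$ consist of $V$, the parts of $P$, and all singletons. Whenever $\nu(G,\mu)\ge1$, we have $\nu(\mathcal H,\mu)\ge\max\{1,\nu(P,\mu)\}$, which proves the claim. ∎

For the lower bounds in this section, it suffices to consider spanning trees.

**Lemma 2.4.** *The members of a laminar family of connected sets are subtrees of a common spanning tree.*

*Proof.* Process the members in order of increasing size, ending with $V$. At each step, extend the forest already built inside the current set to a spanning tree of that set. ∎

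**Lemma 2.5.** *Suppose that $V$ is divided into hubs and pairwise nonadjacent clients, and let $T$ be a spanning tree rooted at a hub. Then the number of clients that are not leaves of $T$ is at most the number of hubs.*

*Suppose also that $k\geq1$ clients, called active, are matched in $G$ to $k$ distinct hubs. Give each active client value $1-\frac1{2k}$, each matched hub value $\frac1{2k}$, and all other vertices value 0. Then $\nu(G,\mu)=k$, and*
$$\nu(T,\mu)\le\#\{\text{active clients that are not leaves}\}+\#\{\text{hubs that are parents of active clients}\}.$$

*Proof.* Each client that is not a leaf has a hub as a child, and these hubs are distinct. The matching gives $k$ disjoint heavy sets, and the total value is $k$.

The hubs have total value $1/2$, so every heavy subtree contains an active client. It also contains a second vertex. If that client is a leaf of $T$, the subtree therefore contains its parent. Thus every heavy subtree contains a vertex counted on the right-hand side. ∎

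**Theorem 2.6.** *Every deterministic hierarchy for $K_{m,m^2+m}$ has loss at least $m=\sqrt{n+1}-1$.*

*Proof.* Let the smaller side be the hubs, and take the tree $T$ of Lemma 2.4. At least $m^2$ clients are leaves, so some $m$ of these leaves share a parent. Make them active. Lemma 2.5 gives $\nu(G,\mu)=m$ and $\nu(T,\mu)\le1$. ∎

Randomness does not remove the polynomial loss.

**Theorem 2.7.** *For every $s\ge1$ there is a connected graph on $n=2^{16s}+2^{9s}$ vertices on which every random laminar family of connected sets has loss at least $n^{1/16}/4$.*

*Proof.* Choose $2^s$ words in $\{0,1\}^{8s}$ at pairwise Hamming distance at least $2s$, and call them *types*. They can be chosen greedily, since a ball of radius $2s$ has at most $2^{8s\,h(1/4)}\le2^{7s}$ words, where $h$ is the binary entropy.

The clients are the binary matrices with rows $0,1$ and $8s$ columns. A type $c$ *selects* the entry in row $c_i$ of each column $i$. Write $u|_c$ for the word that $c$ selects from a client $u$. The hubs are the pairs $(c,y)$, where $c$ is a type and $y\in\{0,1\}^{8s}$. Join each client $u$ to $(c,u|_c)$ for every type $c$, and join all pairs of hubs.

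Choose a type $c$ uniformly, and fix the $8s$ entries that it does not select uniformly at random. Make active the $k=2^{8s}$ clients that agree with these entries. Match each active client $u$ to $(c,u|_c)$, and use the measure of Lemma 2.5. Conditional on any value of $c$, each client is active with probability $2^{-8s}$.

Fix a spanning tree $T$ rooted at a hub. There are three contributions to the bound of Lemma 2.5.

- At most $2^{9s}$ clients are not leaves, and in expectation at most $2^s$ of them are active.
- In expectation, $k2^{-s}$ active clients have a parent of type $c$.
- A type $c'\ne c$ selects at least $2s$ fixed entries, so at most $k2^{-2s}$ hubs of type $c'$ have an active neighbor. All such types together contribute at most $k2^{-s}$ parents.

Thus $\mathbb E\,\nu(T,\mu)\le3k2^{-s}$, whereas $\nu(G,\mu)=k$. By Lemma 2.4 and averaging, the loss is at least $2^s/3\ge n^{1/16}/4$. ∎

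## 3 Algorithms for Special Cases

### 3.1 Tree Case

A *decomposition* of a connected graph is a rooted tree of vertex sets called *cells*. Its root is $V$, at depth 0. Each cell has a chosen vertex, its *pivot*, and its children are the components left when the pivot is deleted from the cell.

For $i\ge0$, let $P_i$ be the partition of $V$ consisting of the cells of depth $i$ and, as singletons, the pivots of all shallower cells. Let $\mathcal H_0$ be the hierarchy of all cells and all singletons.

**Lemma 3.1.** *Suppose that all cells have depth less than $L$. Every connected set contains the pivot of the smallest cell that contains it. Consequently,*
$$\nu(G,\mu)\le\sum_{i=0}^{L-1}\nu(P_i,\mu)\le L\cdot\nu(\mathcal H_0,\mu).$$

*Proof.* A connected subset of a cell that avoids the pivot lies in a child of the cell. This proves the first claim. Disjoint heavy sets therefore have distinct smallest cells. These cells are heavy, and each is a part of some $P_i$. Finally, $P_i\subseteq\mathcal H_0$ for all $i$. ∎

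The next lemma is essentially [10, Lemma 4.2] applied to the centroid decomposition. We include a direct proof.

**Lemma 3.2.** *Every tree has a polynomial-time computable decomposition in which each cell $C$ has depth at most $2\log n$ and satisfies $|N(C)|\le2$.*

*Proof.* Let $z$ be a centroid of the current cell $C$, so that each component of $C-z$ has at most $|C|/2$ vertices. If $|N(C)|\le1$, take $z$ as the pivot. Each child then has at most two neighbors.

If $N(C)=\{a,b\}$, the interior of the path from $a$ to $b$ lies in $C$. Take as pivot the vertex of this path nearest to $z$. A child that meets the path has two neighbors, and every other child has one. A child with more than $|C|/2$ vertices must contain $z$. It then misses the path, so it is split at its own centroid in the next step. Hence cell sizes at least halve every two levels. ∎

**Corollary 3.3.** *Every tree has a polynomial-time computable deterministic hierarchy of loss at most $2\log n+1$.*

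The hierarchy $\mathcal H_0$ performs badly when many heavy cells are nested, since only one of them can be used. We will recover the value lying between a cell and one of its descendants. The appropriate difference in depth depends on the measure, but there are only $O(\log\log n)$ scales to try.

**Theorem 3.4.** *For a tree on $n$ vertices, put $L=\lfloor2\log n\rfloor+1$ and $q=\lfloor\log L\rfloor+1$. One can compute in polynomial time a distribution on at most $3q+1$ hierarchies whose loss is at most $42q=O(\log\log n)$.*

*Proof.* Fix the decomposition of Lemma 3.2. For each of the $q$ values $m=1,2,4,\dots,2^{q-1}$, we define three hierarchies $\mathcal H_{m,1},\mathcal H_{m,2},\mathcal H_{m,3}$.

*Construction.* Consider each cell $C$ whose depth $a$ is divisible by $m$. Its *pieces* are the parts of $P_{a+m}$ contained in $C$. Contracting the pieces turns $C$ into a tree. Root this tree arbitrarily and order the children of each node. Identifying a set of pieces with its union, add the following categories:

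1. to $\mathcal H_{m,1}$, each set consisting of a node and all its descendants;
2. to $\mathcal H_{m,2}$, each nonempty initial segment of the left-to-right preorder;
3. to $\mathcal H_{m,3}$, each nonempty initial segment of the right-to-left preorder.

Also add all singletons to each family. For one cell $C$, each rule gives a laminar family of connected sets that includes $C$. Categories created for a deeper cell inside $C$ lie within a single piece of $C$. Hence each $\mathcal H_{m,j}$ is a hierarchy.

We need the following property.

> $(*)$ If a piece $B$ of $C$ is a cell, then $C\setminus B$ is a union of at most three sets from $\mathcal H_{m,1}\cup\mathcal H_{m,2}\cup\mathcal H_{m,3}$.

Indeed, $B$ has degree at most 2 in the contracted tree. If $B$ is the root, use the subtrees of its at most two children. Otherwise $B$ has at most one child, whose subtree contains all proper descendants of $B$. Every remaining node other than $B$ precedes $B$ in one of the two preorders. The two initial segments ending just before $B$ therefore complete the union.

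*Chains of heavy cells.* Fix $\mu$ with $k=\nu(G,\mu)\ge1$. Choose $k$ disjoint heavy sets and *mark* the smallest cell containing each. By Lemma 3.1, this marks $k$ distinct heavy cells.

The heavy cells form a rooted subtree of the decomposition. Let $\ell$ be its number of leaves. These leaves are disjoint, so $\ell\le\nu(\mathcal H_0,\mu)$. Call a heavy cell *unary* if it has exactly one heavy child. Fewer than $2\ell$ heavy cells are not unary. The unary cells form maximal downward paths, which we call *chains*. Each chain ends just above a different non-unary heavy cell, so there are fewer than $2\ell$ chains.

The depths along a chain form an interval $J\subseteq[0,L)$ of integers. A *dyadic interval* has the form $[a,a+m)$, where $m$ is a power of 2 dividing $a$. Call a dyadic subinterval of $J$ *rich* if it contains the depths of at least five marked cells of this chain, and *poor* otherwise.

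Intervals of length 1 are poor, so the maximal poor intervals partition $J$. Each is either a maximal dyadic subinterval of $J$ or one half of a rich interval. There are at most $2q$ of the first kind, at most two of each length. A chain with $\rho$ rich intervals therefore has at most $4(2q+2\rho)$ marked cells. Writing $\rho_m$ for the number of rich intervals of length $m$ over all chains, we obtain
$$k\le2\ell+16q\ell+8\sum_m\rho_m\le18q\,\nu(\mathcal H_0,\mu)+8\sum_m\rho_m.\tag{2}$$

*From rich intervals to heavy categories.* Let $[a,a+m)$ be rich, with cells $C_a\supset\dots\supset C_{a+m-1}$. Let $B$ be the heavy child of the last of these cells. Then $B$ is a piece of $C_a$.

Five of the chosen heavy sets lie in $C_a$ and contain a pivot outside $B$. Any of them that meets $B$ contains a vertex of $N(B)$, so at most two of them do. Hence $\mu(C_a\setminus B)\ge3$. By $(*)$, the set $C_a\setminus B$ contains a heavy category of some $\mathcal H_{m,j}$.

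For fixed $m$, these categories are pairwise disjoint. To see this, define the *ring* of a unary cell to be the cell minus its heavy child. Distinct unary cells have disjoint rings, because either the cells are disjoint or one lies in the heavy child of the other. The set $C_a\setminus B$ is the union of the rings of $C_a,\dots,C_{a+m-1}$, and distinct rich intervals of length $m$ share no cell. Therefore
$$\rho_m\le\sum_{j=1}^3\nu(\mathcal H_{m,j},\mu).\tag{3}$$

Choose $\mathcal H_0$ with probability $18/42$, and each of the $3q$ hierarchies $\mathcal H_{m,j}$ with probability $8/(42q)$. Then (2) and (3) give $k\le42q\cdot\mathbb E\,\nu(\mathcal H,\mu)$. ∎

### 3.2 Linear Component Case: Matching Lower Bounds

Both constructions are optimal up to constant factors on a path, the simplest instance of the linear component case of [1]. The deterministic lower bound needs only a long path as a subgraph.

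**Theorem 3.5.** *If $G$ contains a path on $p$ vertices, then every deterministic hierarchy for $G$ has loss at least $\lfloor\frac12\log p\rfloor$.*

*Proof.* The children of a category are its maximal proper subcategories. Descend from $V$ to a singleton, always entering a child with the most vertices of the path. At each step, select one path vertex from every other child that has one.

A step that selects $a$ vertices divides the number of remaining path vertices by at most $a+1\le2^a$. Hence at least $\log p$ vertices are selected. Give each of them value $1/2$, and give all other vertices value 0.

Joining consecutive pairs along the path shows that $\nu(G,\mu)\ge\lfloor\frac12\log p\rfloor$. A category not visited by the descent contains at most one selected vertex. The heavy categories are therefore nested, and $\nu(\mathcal H,\mu)\le1$. ∎

Against a random hierarchy, we place value at geometrically increasing distances from a random origin. With high probability, a category that avoids the origin then cannot contain two disjoint heavy categories.

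**Theorem 3.6.** *Every random hierarchy for the path on $n$ vertices has loss at least $(\frac17-o(1))\log\log n$.*

*Proof.* Let $r$ be the largest integer such that $p=2^r$ and $K=p^2+1$ satisfy $2K^p\le n$. Then $r=(1-o(1))\log\log n$. Number the vertices $1,\dots,n$.

Choose $x$ uniformly from $\{1,\dots,\lfloor n/2\rfloor\}$ and, independently, $m$ uniformly from $\{2,4,\dots,2^r\}$. Call $x+K,x+K^2,\dots,x+K^p$ the *sample points*. Let $\mu_{x,m}$ give value $1/m$ to each sample point and 0 to all other vertices. Then $\nu(G,\mu_{x,m})=p/m$.

Fix a hierarchy $\mathcal H$. Its categories are intervals. Call $x$ *bad* if some category $J$ avoiding $x$ contains two disjoint categories, each with at least two sample points. We claim that
$$\Pr[x\text{ is bad}]\le3/p.\tag{4}$$

Suppose that $x$ is bad. Let $I$ be the left one of the two categories, and let $x+K^j$ be its last sample point. Then $2\le j\le p-2$, and $I$ contains $x+K^{j-1}$. Moreover, $I$ lies strictly between $x$ and $x+K^{j+1}$, while $J$ contains both $x+K^j$ and $x+K^{j+2}$. Thus
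$$|I|<K^{j+1}<|J|.$$
Let $\Pi_j$ be the family of maximal categories among those of size at most $K^{j+1}$. This family is a partition of the path and does not depend on $x$. Let $M\in\Pi_j$ contain $I$. By laminarity $M\subset J$, so $x\notin M$. Consequently,
$$|M|>K^j-K^{j-1}\qquad\text{and}\qquad x<\min M\le x+K^{j-1}.$$
At most $n/(K^j-K^{j-1})$ members of $\Pi_j$ satisfy the first condition. Each of them satisfies the second for at most $K^{j-1}$ values of $x$. Summing over $j$, at most $pn/(K-1)=n/p$ values of $x$ are bad. This proves (4).

Now suppose that $x$ is not bad. The maximal categories avoiding $x$ are disjoint. Let $s_1,s_2,\dots$ be their numbers of sample points, so that $\sum_i s_i=p$. A heavy category has at least $m\ge2$ sample points. In a disjoint family of heavy categories, at most one member contains $x$, and at most one lies in each maximal category avoiding $x$. Hence
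$$\nu(\mathcal H,\mu_{x,m})\le1+\#\{i:s_i\ge m\}.$$
The powers of 2 up to $s$ sum to at most $2s$, so
$$\sum_m\frac{\nu(\mathcal H,\mu_{x,m})}{p/m}\le\frac1p\Bigl(2p+\sum_i2s_i\Bigr)=4.$$
For bad $x$, each ratio in this sum is at most 1. The expected ratio over $x$ and $m$ is therefore at most $4/r+3/p\le7/r$. The averaging principle completes the proof. ∎

### 3.3 Bounded Subdivision Density Case

We extend the upper bounds beyond trees by choosing one spanning tree that is adequate for every measure. Its quality depends on the following parameter.

**Definition 3.7.** A simple graph $F$ with $V(F)\subseteq V$ is *represented* in $G$ if each edge $xy$ of $F$ can be given a connected set $C_{xy}\subseteq V\setminus V(F)$ with $x,y\in N(C_{xy})$, so that these sets are pairwise disjoint and no edge joins two of them. The *subdivision density* $D(G)$ is the largest minimum degree of a represented graph, or 1 if that is larger.

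If $F$ is represented, then $G$ contains a subdivision of $F$. Thus $D(G)\le5$ for planar graphs. Minimum degree at least $ct^2$, for an absolute constant $c$, forces a subdivision of $K_t$ [12, 13]. Hence $D(G)=O(t^2)$ when $G$ has no such subdivision.

Dense graphs can also have small subdivision density. A vertex of degree $t$ in $F$ has $t$ pairwise nonadjacent neighbors in $G$. Therefore $D(G)\le t-1$ if $t\ge2$ and $G$ has no induced $K_{1,t}$. This covers complete graphs and line graphs.

Throughout this subsection, $d\ge D(G)$ is an integer and all neighborhoods $N(\cdot)$ are taken in $G$.

**Lemma 3.8.** *Let $U\subseteq V$. Let $\mathcal C$ be a family of disjoint, pairwise nonadjacent connected subsets of $V\setminus U$, each with a neighbor in $U$. One can assign each $C\in\mathcal C$ to a vertex $f(C)\in N(C)\cap U$, and choose for each $u\in U$ a set $Y_u\ni u$ of size at most $d+1$, so that all but at most $d$ of the sets $C$ assigned to $u$ satisfy $N(C)\cap U\subseteq Y_u$.*

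*In particular, at most $d|U|$ members of $\mathcal C$ have more than $d+1$ neighbors in $U$.*

*Proof.* Start with the edgeless graph $F$ on $U$ and examine the sets $C$ in turn. If two vertices of $N(C)\cap U$ are not yet adjacent in $F$, join one such pair and label the new edge with $C$.

Every subgraph of $F$ is represented in $G$, and so has a vertex of degree at most $d$. We can therefore order $U$ so that each vertex has at most $d$ later neighbors in $F$. Let $Y_u$ consist of $u$ and its later neighbors.

Assign each set that labels an edge to the earlier end of that edge. Each vertex receives at most $d$ such sets. For any other $C$, the set $N(C)\cap U$ is a clique of $F$. Assign $C$ to its earliest vertex $u$, so that $N(C)\cap U\subseteq Y_u$. ∎

**Lemma 3.9.** *Given a connected graph $H$ and an integer $p\ge1$, one can find in polynomial time a set $W$ such that $H-W$ has more than $p|W|$ components, together with a spanning tree of maximum degree at most $p+2$ in each component.*

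*Proof.* On a connected graph, the polynomial-time algorithm of Fürer and Raghavachari [8] returns a spanning tree $R$, say of maximum degree $\Delta$, and a nonempty set $W'$ with two properties. Every vertex of $W'$ has degree at least $\Delta-1$ in $R$, and no edge of the graph joins two components of $R-W'$. Deleting $W'$ from the graph therefore leaves at least
$$(\Delta-1)|W'|-2(|W'|-1)=(\Delta-3)|W'|+2$$
components.

Begin with $W=\emptyset$ and run this algorithm on the components of $H-W$. Whenever it returns $\Delta\ge p+3$, add $W'$ to $W$ and repeat. Each addition raises the number of components by more than $p|W'|$. There are at most $|V(H)|$ additions. ∎

A *branch* of a spanning tree $T$ at $v$ is a component of $T-v$. The next lemma allows a vertex to have many branches, provided that one small set cuts off almost all of them in $G$.

**Lemma 3.10.** *There are a spanning tree $T$ and sets $Z_v\ni v$ of size at most $3d+2$ such that, for every vertex $v$, all but at most $6d+3$ branches $B$ at $v$ satisfy $N(B)\subseteq Z_v$.*

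*Proof.* Call a nonempty connected set $K$ a *region* if $|N(K)|\le d+1$. We construct a spanning tree $T_K$ of $G[K]$ recursively for regions $K$, and put $T=T_V$.

*Choosing a core.* We maintain a nonempty *core* $X\subseteq K$ such that every component of $G[K\setminus X]$ is a region. Call these components the *children*. Initially $X=K$.

Let $H$ be the graph on $X$ in which two vertices are joined if they are adjacent in $G$ or are neighbors of the same child. This graph is connected. Apply Lemma 3.9 with $p=2d$ to obtain $W\subseteq X$, and call the components of $G[K\setminus W]$ *blocks*. A block that avoids $X$ is a child. For the other blocks $B$, the sets $B\cap X$ are exactly the components of $H-W$.

If $W\ne\emptyset$ and some block $B$ meeting $X$ is a region, replace $X$ by $X\setminus B$ and repeat. The new core contains $W$, so it is nonempty. Its children are $B$ and the old children outside $B$, so they are all regions.

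The core shrinks at each repetition, so this process stops. If $W\ne\emptyset$ at that point, more than $2d|W|$ blocks have more than $d+1$ neighbors each. All these neighbors lie in $S:=W\cup N(K)$. Lemma 3.8 gives
$$2d|W|<d|S|\le d(|W|+d+1).$$
Thus in all cases $|W|\le d$ and $|S|\le2d+1$.

*Building the tree.* Construct $T_C$ recursively for each child $C$. Apply Lemma 3.8 with $U=X\setminus W$ to the children that have a neighbor in $U$, obtaining $f$ and the sets $Y_u$. These children are exactly those lying in blocks that meet $X$.

Let $B$ be a block meeting $X$, and let $R_B$ be the spanning tree of $H[B\cap X]$ from Lemma 3.9. Its maximum degree is at most $2d+2$. Contract every child inside $B$ to a node, and select the following edges:

- for each child $C\subset B$, the edge from $C$ to $f(C)$;
- for each edge $xy$ of $R_B$, either $xy$ itself if it belongs to $G$, or the edges $xC$ and $Cy$ for some child $C$ adjacent to both.

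The selected edges connect the contracted block. Keep a spanning tree among them, replace each kept edge by a corresponding edge of $G$, and restore the trees $T_C$. This gives a spanning tree of $G[B]$.

The remaining blocks are children, so they already have spanning trees. Extend the union of all block trees to a spanning tree $T_K$ of $G[K]$. Every edge added in this last step has an end in $W$.

*Counting branches.* Each vertex $v$ belongs to the final core $X$ of exactly one region $K$ in the recursion. We use the notation of that region. Note that $T[K]=T_K$, and that any neighbor of $v$ outside $K$ lies in $S$. Put
$$Z_v=S\quad\text{if }v\in W,\qquad\qquad Z_v=S\cup Y_v\quad\text{if }v\in X\setminus W.$$
Then $v\in Z_v$ and $|Z_v|\le3d+2$.

Call a neighbor of $v$ in $T$ *tame* if it lies in $Z_v$, or in a subtree $A$ of $T-v$ with $N(A)\subseteq Z_v$. If $v\in W$, all its neighbors are tame, since each block is a subtree whose neighborhood lies in $S$.

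If $v\notin W$, at most $2d+2$ of its neighbors in $T$ arise from edges of $R_B$, where $B$ is its block. Its other neighbors outside $S$ lie in distinct children $C$ with $f(C)=v$. All but at most $d$ of these children satisfy $N(C)\subseteq S\cup Y_v$. Thus at most $3d+2$ neighbors of $v$ are not tame.

At most $3d+1$ branches at $v$ meet $Z_v$. Suppose that the branch of a tame neighbor avoids $Z_v$. It contains the corresponding subtree $A$ and cannot leave $A$ without meeting $N(A)\subseteq Z_v$. It therefore equals $A$, and its neighborhood lies in $Z_v$. Hence there are at most $(3d+2)+(3d+1)=6d+3$ exceptional branches. ∎

**Lemma 3.11.** *One can compute in polynomial time a spanning tree $T$ such that $\nu(G,\mu)\le(9D(G)+6)\,\nu(T,\mu)$ for every measure $\mu$.*

*Proof.* Take $T$ from Lemma 3.10, root it, and fix $\mu$ with $\mu(V)\ge1$. Repeatedly choose a deepest vertex whose remaining subtree is heavy, add that vertex to a set $A$, and delete its remaining subtree. At the end, $1\le|A|\le\nu(T,\mu)$ and every component of $T-A$ is light.

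Let $Z=\bigcup_{v\in A}Z_v$, which contains $A$. Call a component $B$ of $T-A$ *sealed* if $N(B)\subseteq Z$. At most $|A|$ components have two or more $T$-neighbors in $A$, because each such component contains the parent of a vertex of $A$. Every other component is a branch at a vertex of $A$. Hence at most $(6d+4)|A|$ components are unsealed.

In a family of disjoint heavy sets of $G$, at most $|Z|\le(3d+2)|A|$ members meet $Z$. A heavy set avoiding $Z$ cannot meet a sealed component, since it would lie inside that light component. The remaining members therefore lie in the union of the unsealed components, whose total value is at most $(6d+4)|A|$. Thus $\nu(G,\mu)\le(9d+6)|A|$.

The recursion in Lemma 3.10 visits at most $n$ regions and takes polynomial time in each. It uses $d\ge D(G)$ only to find the orderings in Lemma 3.8, and their existence can be tested by repeatedly deleting a vertex of minimum degree. We may therefore try $d=1,2,\dots$ and keep the first successful run, which has $d\le D(G)$. ∎

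Every hierarchy for $T$ is a hierarchy for $G$. Combining Lemma 3.11 with Corollary 3.3 and Theorem 3.4 gives the main upper bound.

**Theorem 3.12.** *For every connected graph $G$, one can compute in polynomial time a deterministic hierarchy of loss $O(D(G)\log n)$, and a distribution on $O(\log\log n)$ hierarchies of loss $O(D(G)\log\log n)$.*

For the usual sparse classes, only three behaviors are possible.

**Corollary 3.13.** *Let $\mathcal G$ be a class closed under topological minors, for example a minor-closed class. Consider the optimal loss in the worst case over connected members of $\mathcal G$ with at most $n$ vertices.*

1. *If $\mathcal G$ omits some path, the loss is $O(1)$ for both deterministic and random hierarchies.*
2. *If $\mathcal G$ contains all paths but not all graphs, the loss is $\Theta(\log n)$ for deterministic hierarchies and $\Theta(\log\log n)$ for random hierarchies.*
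3. *If $\mathcal G$ contains all graphs, the loss is $\Theta(\sqrt n)$ for deterministic hierarchies, and between $\Omega(n^{1/16})$ and $O(\sqrt n)$ for random hierarchies.*

*Proof.* In the first case, depth-first search trees have bounded depth. Their rooted subtrees form a decomposition, so Lemma 3.1 applies. In the second case, there is a $t$ such that no member contains a subdivision of $K_t$. Hence $D(G)$ is bounded, and Theorems 3.5, 3.6, and 3.12 apply. The third case follows from Theorems 2.3, 2.6, and 2.7. ∎

## 4 Single Partition Variant

A designer may have to publish the actual groups, leaving no choice once the data arrive. In this variant, $\mathcal F$ is a random partition into connected sets. Using ranks in place of $\nu$ again changes the optimal loss by at most a factor of 2, because the designer can output $\{V\}$ with probability $1/2$.

**Theorem 4.1.** *Every connected graph $G$ has a polynomial-time computable distribution on partitions into connected sets whose loss is at most*
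$$\min\bigl\{(9D(G)+6)(2\log n+1),\ 4\sqrt n\bigr\}.$$

*Proof.* For the first bound, decompose the tree of Lemma 3.11 as in Lemma 3.2. Output $P_i$ for a uniformly random $i\in\{0,\dots,\lfloor2\log n\rfloor\}$, and apply Lemma 3.1.

For the second bound, output $\{V\}$ with probability $1/4$ and the partition $P$ from Theorem 2.3 with probability $3/4$. Then apply (1). Use whichever construction has the smaller guarantee for the value of $d$ found in Lemma 3.11. ∎

**Theorem 4.2.** *If $G$ contains a path on $p=2^r\ge2$ vertices, then every random partition of $G$ into connected sets has loss at least $r/2$.*

*Proof.* For $m\in\{2,4,\dots,2^r\}$, let $\mu_m$ give value $1/m$ to each vertex of the path and 0 to all other vertices. Then $\nu(G,\mu_m)=p/m$.

Fix a partition $P$. A part with $s$ vertices of the path is heavy exactly when $m\le s$, so it contributes at most $2s$ to $\sum_m m\,\nu(P,\mu_m)$. This sum is therefore at most $2p$. For uniformly random $m$, the expected value of $\nu(P,\mu_m)/\nu(G,\mu_m)$ is at most $2/r$. ∎

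A partition is a laminar family, so Theorem 2.7 applies here too. This completes the table in Section 1. On planar graphs, randomness alone and a later choice of categories alone each give worst-case loss $\Theta(\log n)$, while the two together give $\Theta(\log\log n)$.

## 5 Future Work

We have not determined the exponent of the loss for random hierarchies or random partitions on arbitrary graphs. It lies between $1/16$ and $1/2$, and the code in Theorem 2.7 was not optimized.

Theorem 3.4 uses $O(\log\log n)$ hierarchies, whereas a single hierarchy can lose $\Omega(\log n)$. The trade-off between the number of hierarchies and the loss remains open. It would also be useful to compute the loss of a given hierarchy on a given graph, so that existing classification systems could be assessed directly.

Finally, our results concern absolute rank. The percentile objectives of [1] also depend on the number of light groups, and we make no claim about them here.
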